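\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\ve}{\mathsf{v}}
\newcommand{\tr}{\intercal}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\ys}{y_{\mathsf{s}}}
\newcommand{\YLQR}{\mathbb{Y}_{\mathsf{LQR}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{On the Descent Property of Piecewise Quadratic\\ Terminal Costs for MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Mulagaleti, Houska, Zanon, and Villanueva on linear-quadratic model predictive control (MPC) with convex constraints. The theorem states that their terminal cost, built from a Riccati solution and contracting configuration-constrained polytopes, satisfies the Lyapunov descent condition once its input weight meets an explicit lower bound. The proof rests on the observation that the excess of this cost over the unconstrained optimal cost has a convex square root. This reduces the theorem, with the same hypotheses and the same bound, to a one-line estimate at the vertices of a polytope.
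\end{abstract}

\section{Introduction}

Model predictive control (MPC) truncates an infinite-horizon control problem and lets a terminal cost stand in for the discarded tail. The usual stability argument asks that, under some admissible input, this cost decreases by at least the stage cost~\citep{Chen1998,Mayne2000}. The value function of the linear-quadratic regulator (LQR) has this property on any admissible set that the regulator keeps invariant, but such sets can be small.

Larger terminal regions have been equipped with costs based on polyhedral Lyapunov functions by \citet{Grammatico2013}, and with quadratic costs by \citet{Johansson2024}. \citet{Mulagaleti2026} use the configuration-constrained polytopes of \citet{Villanueva2024} to extend the LQR cost itself to a larger region. The extension is piecewise quadratic when the constraints are polyhedral, and their Theorem~1 establishes its descent property.

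The only proof of that theorem known to us is the original one. It starts from a minimizer of the problem defining the terminal cost and constructs a feasible point of the same problem at the successor state. It then follows each penalty term through this step, and bounds the cost of the interpolated input by a trace inequality. The same successor construction is used for tube MPC by \citet[Theorem~1]{Badalamenti2024} and \citet[Lemma~10]{Badalamenti2026}.

\textit{Contribution:}
We prove the theorem under its original hypotheses by writing the terminal cost as $x^\tr Px+\rho(x)^2$, where $P$ is the Riccati matrix. The function $\rho$ is convex, and this fact does two jobs.
\begin{enumerate}
\item It gives the contraction of $\rho$ directly in the state space, which replaces the successor construction and the invariance lemma behind it.
\item It reduces descent to a check at each vertex separately, which replaces the trace estimate.
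\end{enumerate}

The tools are classical. Passing from vertices to a polytope is the argument of \citet{Gutman1986}. It is applied to the Lyapunov inequality for piecewise affine functions by \citet[Theorem~1]{Houska2025}, which is the closest precedent for our last step. Charging inputs for their deviation from the LQR law is standard in MPC~\citep{Rossiter1998}. Finally, $\rho$ plays a role similar to the gauge of a contractive set~\citep{Blanchini1994} and to the interpolation coefficient of \citet{Nguyen2013}. What this note adds is the choice of $\rho$ and the resulting proof.

\textit{Outline:}
Sections~\ref{sec:mpc} and~\ref{sec:regions} fix the setting of \citet{Mulagaleti2026}. Section~\ref{sec:cost} states and proves the theorem. Section~\ref{sec:discussion} compares the two proofs and gives an example in which the bound is exact.

\textit{Notation:}
For a symmetric matrix $M\succeq0$, we write $\|x\|_M=(x^\tr Mx)^{1/2}$. The indicator $I_{\mathbb X}$ is zero on $\mathbb X$ and $\infty$ elsewhere, and $\inf\emptyset=\infty$. Vector inequalities are componentwise, and $\mathrm{convh}$ is the convex hull.

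\section{Model Predictive Control}
\label{sec:mpc}

Consider the system $x^+=Ax+Bu$ with constraints $x\in\mathbb X\subseteq\R^{n_x}$ and $u\in\mathbb U\subseteq\R^{n_u}$, and with stage cost
\[
\ell(x,u)=x^\tr Qx+2x^\tr Su+u^\tr Ru .
\]

\begin{assumption}\label{ass:sets}
Each of $\mathbb X$ and $\mathbb U$ is a closed convex set containing the origin.
\end{assumption}

\begin{assumption}\label{ass:weights}
The weights satisfy $\left(\begin{smallmatrix}Q&S\\S^\tr&R\end{smallmatrix}\right)\succeq0$ and $R\succ0$, and the pair $(A,Q)$ is observable.
\end{assumption}

\subsection{Linear Quadratic Regulator}

\begin{assumption}\label{ass:lqr}
There are matrices $P=P^\tr\succ0$ and $K$ such that, with $H:=B^\tr PB+R$,
\begin{equation}\label{eq:dare}
A^\tr PB+S=-K^\tr H,\qquad A^\tr PA+Q=P+K^\tr HK .
\end{equation}
\end{assumption}

Since $H\succ0$, the first equation determines the LQR gain $K$, and eliminating $K$ from the second gives the algebraic Riccati equation in its usual form. Comparing the coefficients of both sides shows that, for all $x$ and $u$,
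\begin{equation}\label{eq:square}
\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_H^2 .
\end{equation}

\subsection{Lyapunov Condition}

A terminal cost $m:\R^{n_x}\to[0,\infty]$ satisfies the Lyapunov condition if
\begin{equation}\label{eq:lyap}
\forall x\in\R^{n_x},\qquad
\inf_{u\in\mathbb U}\big(\ell(x,u)+I_{\mathbb X}(x)+m(Ax+Bu)\big)\le m(x).
\end{equation}
\citet{Mulagaleti2026} write minima here and in~\eqref{eq:m} below, and their proof selects a minimizer of~\eqref{eq:m}. We write infima, which covers that case without presupposing that minimizers exist.

\section{Polytopic Terminal Regions}
\label{sec:regions}

Fix a facet matrix $F\in\R^{\f\times n_x}$, a matrix $E$ with $\f$ columns, and vertex matrices $V_1,\dots,V_\ve\in\R^{n_x\times\f}$. Let $\Poly(y):=\{x\mid Fx\le y\}$.

\begin{assumption}\label{ass:fev}
The equality $\Poly(y)=\mathrm{convh}\{V_1y,\dots,V_\ve y\}$ holds exactly when $Ey\le0$.
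\end{assumption}

Such polytopes are called configuration-constrained. With one input per vertex, $v=(v_1,\dots,v_\ve)$, define
\begin{align*}
\mathbb S&:=\left\{(y,v,y^+)\ \middle|\
\begin{array}{l}
Ey\le0\ \text{ and, for all } i\in\{1,\dots,\ve\},\\
(V_iy,v_i)\in\mathbb X\times\mathbb U,\quad AV_iy+Bv_i\in\Poly(y^+)
\end{array}\right\},\\
\YLQR&:=\big\{\ys\ \big|\ \big(\ys,(KV_i\ys)_i,\ys\big)\in\mathbb S\big\}.
\end{align*}
For a given $\beta\in[0,1)$, the parameters of the terminal problem range over
\[
\mathcal Z:=\big\{z=(y,v,\ys)\ \big|\ \ys\in\YLQR,\ \ \big(y,v,\beta y+(1-\beta)\ys\big)\in\mathbb S\big\}.
\]
This set is convex, because each of its constraints places a linear function of $z$ in a fixed convex set. The terminal region $\mathbb T(\beta)$ is the union of the polytopes $\Poly(y)$ over all $z\in\mathcal Z$.

\section{Terminal Cost Functions}
\label{sec:cost}

Given weights $\Gamma,\Theta\succeq0$, consider the seminorm
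\[
|z|:=\Big(\|y-\ys\|_\Gamma^2+\sum_{i=1}^{\ve}\|v_i-KV_iy\|_\Theta^2\Big)^{1/2}.
\]
The terminal cost of \citet[Eq.~(17)]{Mulagaleti2026} is
\begin{equation}\label{eq:m}
m(x):=\inf\big\{\|x\|_P^2+|z|^2\ \big|\ z\in\mathcal Z,\ Fx\le y\big\}.
\end{equation}
Equivalently,
\[
m(x)=\|x\|_P^2+\rho(x)^2,\qquad\text{where}\quad
\rho(x):=\inf\big\{|z|\ \big|\ z\in\mathcal Z,\ Fx\le y\big\}.
\]

\begin{proposition}\label{prop:rho}
Under Assumption~\ref{ass:sets}, the function $\rho:\R^{n_x}\to[0,\infty]$ is convex.
\end{proposition}

\begin{proof}
Let $z$ be feasible at $x$, let $z'$ be feasible at $x'$, and let $0<t<1$. Then $tz+(1-t)z'$ is feasible at $tx+(1-t)x'$, and its seminorm is at most $t|z|+(1-t)|z'|$. Take the infimum over $z$ and $z'$.
\end{proof}

\begin{theorem}[{\citealp[Theorem~1]{Mulagaleti2026}}]\label{thm:clf}
Suppose that Assumptions~\ref{ass:sets}--\ref{ass:fev} hold, $\beta\in[0,1)$, $\Gamma\succeq0$, and
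\begin{equation}\label{eq:theta}
\Theta\succeq\frac{B^\tr PB+R}{1-\beta^2}.
\end{equation}
Then $m$ satisfies the Lyapunov condition~\eqref{eq:lyap}. At every $x$ for which~\eqref{eq:m} has a minimizer, some $u\in\mathbb U$ gives $\ell(x,u)+m(Ax+Bu)\le m(x)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:square}, we have $\ell(x,u)+m(Ax+Bu)=\|x\|_P^2+G(x,u)$, where
\[
G(x,u):=\|u-Kx\|_H^2+\rho(Ax+Bu)^2
\]
is convex, since $\rho$ is convex and nonnegative.

Fix $z=(y,v,\ys)\in\mathcal Z$ and put $y^+=\beta y+(1-\beta)\ys$. By definition, $\rho\le|z|$ on $\Poly(y)$. Also $\rho=0$ on $\Poly(\ys)$, since $(\ys,(KV_i\ys)_i,\ys)$ lies in $\mathcal Z$ and has seminorm zero. As $Ey^+\le0$, Assumption~\ref{ass:fev} shows that $\Poly(y^+)$ is the convex hull of the points $\beta V_iy+(1-\beta)V_i\ys$, where $V_iy\in\Poly(y)$ and $V_i\ys\in\Poly(\ys)$. Convexity of $\rho$ therefore gives
\begin{equation}\label{eq:contract}
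\rho\le\beta|z|\quad\text{on }\Poly(y^+).
\end{equation}
Each $AV_iy+Bv_i$ lies in $\Poly(y^+)$, and each $\|v_i-KV_iy\|_\Theta^2$ is a summand of $|z|^2$. Hence, by~\eqref{eq:theta} and~\eqref{eq:contract},
\begin{equation}\label{eq:vertex}
G(V_iy,v_i)\le(1-\beta^2)\|v_i-KV_iy\|_\Theta^2+\beta^2|z|^2\le|z|^2 .
\end{equation}
Thus the convex set $\{(x,u)\in\mathbb X\times\mathbb U\mid G(x,u)\le|z|^2\}$ contains all pairs $(V_iy,v_i)$, so its projection onto the state space contains $\Poly(y)$. In other words, whenever $z$ is feasible for~\eqref{eq:m} at $x$, we have $x\in\mathbb X$ and
\begin{equation}\label{eq:descent}
\exists u\in\mathbb U:\qquad \ell(x,u)+m(Ax+Bu)\le\|x\|_P^2+|z|^2 .
\end{equation}
Taking the infimum over feasible $z$ gives~\eqref{eq:lyap}, which is trivial if there is none. Taking a minimizer gives the last claim.
\end{proof}

\begin{remark}
For $\beta\in[0,1)$, control invariance of $\mathbb T(\beta)$ is a by-product. This set is the domain of $m$, and~\eqref{eq:descent} gives each of its points an admissible successor of finite cost.
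\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Original Proof}

The proof of \citet{Mulagaleti2026} has five parts. It also calls on their Proposition~1, which is quoted from \citet{Villanueva2024}, and on the construction in their Lemma~1. Its Part~III is the identity~\eqref{eq:square}, which we keep. Both proofs also use the convexity of $\mathbb S$, and in both the input can be taken to be a convex combination of the vertex inputs. The differences come from the two operations that lead from $m$ to $\rho$.

\textit{Subtracting the LQR cost.}
An inequality between two convex functions cannot in general be checked at vertices. Once $\|x\|_P^2$ is subtracted, however, the left side of~\eqref{eq:descent} is still convex, while the right side is constant on $\Poly(y)$. Only one input deviation has to be paid for at each vertex. The barycentric weights, the Gram matrix of the deviations, and the trace inequality of Parts~I and~IV therefore drop out of the estimates.

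\textit{Taking the square root.}
Lemma~1 and Part~II obtain the factor $\beta^2$ by constructing vertex inputs for $\Poly(y^+)$, showing that they steer it into a further polytope, and recomputing every penalty. Here the factor follows from~\eqref{eq:contract}, which uses only convexity and the bounds on $\rho$ over $\Poly(y)$ and $\Poly(\ys)$. The square root matters: convexity of $\rho^2$ alone would give $\rho^2\le\beta|z|^2$ on $\Poly(y^+)$, and so the more restrictive condition $\Theta\succeq H/(1-\beta)$.

The original proof ends with an additional decrease of $(1-\beta^2)\|y-\ys\|_\Gamma^2$, which is not part of the theorem. To recover it, use $\|v_i-KV_iy\|_\Theta^2\le|z|^2-\|y-\ys\|_\Gamma^2$ in~\eqref{eq:vertex}.

\subsection{Illustrative Example}

For $\beta\in(0,1)$, the factor $1/(1-\beta^2)$ in~\eqref{eq:theta} cannot be lowered under the stated assumptions. Take $x^+=\beta x+u$, $\ell(x,u)=x^2+u^2$, $\mathbb X=\R$, $\Gamma=0$, and the degenerate but permitted input set $\mathbb U=\{0\}$. Use the intervals $\Poly(y)=[-y_2,y_1]$, with their endpoints as vertices. Since $K=-\beta P/(1+P)\neq0$, we have $\YLQR=\{0\}$, and every nonempty interval is feasible with $v=0$. Therefore
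\[
\rho(x)^2=\Theta K^2\min_{a\le x\le b}(a^2+b^2)=\Theta K^2x^2 .
\]
Condition~\eqref{eq:lyap} reads $G(x,0)\le\rho(x)^2$ for all $x$. This amounts to $H+\beta^2\Theta\le\Theta$, which is exactly~\eqref{eq:theta}.

\section{Conclusions}

This note has reproved the descent theorem of \citet{Mulagaleti2026} with its hypotheses and weight bound unchanged. After the square is completed, the convexity in Proposition~\ref{prop:rho} yields both the contraction~\eqref{eq:contract} and the reduction of Theorem~\ref{thm:clf} to the vertex estimate~\eqref{eq:vertex}.

\end{document}
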